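# Sharp Sample-Size Exponents for PAC One-Step Safety Certification with Bernstein Barrier Certificates in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. certify one-step safety of a black-box stochastic system by solving a linear program over Bernstein barrier certificates with bounded coefficients. With degree $\kappa$ in each of $n$ coordinates, their analysis requires on the order of $(\kappa+1)^n$ sampled states. We determine how far this number can be reduced when the safe set is a uniformly sampled cube, the degree is fixed, the tolerances are small and fixed, and $n$ grows.

First, under mild conditions on its parameters, the linear program has a sharp threshold at $\exp(nI_\kappa\pm O(\sqrt n))$ states, where $I_\kappa$ is the mutual information of a binomial channel. Above the threshold it is sound. Below it, it can certify as nearly safe a system that fails with certainty from almost all states. Second, returning a near-optimal certificate from the template that satisfies the barrier inequality on most states takes $\exp(nL_\kappa\pm O(\sqrt n))$ states for the best procedure, where $L_\kappa$ is given by Gauss–Lobatto quadrature. Third, if only the resulting safety bound has to be valid, accuracy $\varepsilon$ takes $n^{2\ln(1/\varepsilon)/\ln(1+2/\kappa)+O(1)}$ states. For $\kappa=1$, the three answers are about $1.213^n$, $\Theta(2^n)$, and polynomial in $n$. If the safe set is instead the ball inscribed in the cube, the linear program is sound with a number of states independent of $n$.

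## 1 Introduction

A stochastic system is safe as long as its state stays in a prescribed safe set. Stochastic barrier certificates [2] bound the probability of leaving this set through a nonnegative function whose expected growth in one step is small. When no model is available, the function must be fitted to sampled transitions, and the guarantee takes a probably approximately correct (PAC) form. The number of samples then decides which systems can be treated.

Wu, Wagner, Pan, Ong, Easwaran and Xue [1] developed such guarantees without regularity assumptions on the dynamics. Their most flexible method, SBC-III, gives a state-dependent safety bound. It solves a linear program over tensor-product Bernstein polynomials with coefficients in $[0,U]$, enforcing the barrier inequality at the sampled states with a margin $\tau$. Their Theorem 4 has two conclusions: the barrier inequality holds on most states, and so does the one-step safety bound that it implies. The required number of states is linear in the number $m$ of coefficients, and [1] describes it as independent of the dimension. For this template, however, $m=(\kappa+1)^n$.

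This paper determines how much of the exponential cost comes from the analysis, how much from the linear program, and how much from the task. We use the fact that the Bernstein basis is the transition law of a noisy channel from states to coefficient indices. A polynomial with bounded coefficients can treat sampled states individually only if they can be decoded from the output of this channel.

The contributions are as follows. In the first three, the safe set is a uniformly sampled cube and all parameters other than $n$ are fixed.

1. **The linear program.** Its safety bound is valid with $\exp(nI_\kappa+O(\sqrt n))$ states (Theorem 1). If $U>1+\tau$ and the objective is the exact or a uniformly sampled average, the bound can be false on almost all states with $\exp(nI_\kappa-O(\sqrt n))$ states (Theorem 2).
2. **The barrier inequality.** For small tolerances, the best procedure that returns a near-optimal certificate from the template needs $\exp(nL_\kappa\pm O(\sqrt n))$ states (Theorem 4). The order $m$ in [1] is optimal for this task when $\kappa=1$, and exponentially too large for every $\kappa\ge2$.
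3. **The safety bound alone.** A near-optimal bound needs only polynomially many states. For small tolerances, we find the degree of the polynomial up to an additive constant that does not depend on the accuracy (Theorem 5).
4. **Balls.** If the safe set lies in the ball inscribed in the template's box, both conclusions hold with a sample size that does not depend on $n$ (Theorem 3).

The lower bounds allow arbitrarily many successors per state. They use discontinuous dynamics, which the setting of [1] permits.

**Related Work.** The bound in [1] comes from the scenario approach [3], which counts decision variables. Wait-and-judge bounds [4] count support constraints once the program has been solved. Lauer [5] uses a margin and Rademacher complexity to avoid such counts, and our upper bounds follow this route. Wu et al. [6] use Rademacher complexity for barrier certificates with known dynamics, sampled disturbances and a Euclidean bound on the coefficients. In our setting with $\kappa=1$, the Euclidean argument gives $(4/3)^n$ states, which is exponentially above the true threshold. Amorese and Lahijanian [7] study Bernstein barriers for known models. Feldman [8] constructed convex problems on which empirical optimization needs far more samples than the best procedure; Theorems 2 and 5 show an exponential gap of this kind for the program of [1]. We know of no earlier lower bounds for the problems considered here.

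Our tools are classical. Lemma 1 is the soft-covering argument of information theory [9,10,11], and the counterexamples use Shannon's random codes with threshold decoding [12]. The statistical benefit of smoothing by Gaussian noise is studied in [13,14]. The link between polynomial majorants and quadrature is treated in [15], and the eigenvalues used for Theorem 5 are those of the Bernstein–Durrmeyer operator [16]. The upper bound of Theorem 5 adapts low-degree learning [17,18]; related entropy bounds appear in [19].

**Notations.** We write $x_j$ for the $j$-th coordinate of $x$, $u_+=\max\{u,0\}$, and $1_A$ for an indicator. The symbols $\mathrm P_x,\mathrm E_x$ refer to a fresh state and $\mathrm P_d,\mathrm E_d$ to a disturbance. The sample average is $\widehat{\mathrm E}$. We set $0\ln0=0\ln^20=0$.

## 2 Preliminaries

This section states the three problems and collects the facts about sample averages and the Bernstein basis that we need.

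### 2.1 Problem Statement

Consider the system $x(t+1)=f(x(t),d(t))$ in $\mathbb R^n$, where $f$ is measurable and the disturbances are i.i.d. Neither $f$ nor the law of $d$ is known. Except in Theorem 3, the safe set is $\mathbb X=[0,1]^n$ and $\mathrm P_x$ is uniform. Put
$$p(x)=\mathrm P_d[f(x,d)\notin\mathbb X],\qquad Kh(x)=\mathrm E_d[h(f(x,d))].$$

An observation $z=(x,y_1,\dots,y_M)$ consists of a state $x\sim\mathrm P_x$ and $M$ conditionally independent successors. The sample consists of $N\ge1$ independent observations $z^{(i)}$, with states $x^{(i)}$. Let $\hat p(z)$ be the fraction of successors outside $\mathbb X$, and let $\widehat Kh(z)=\frac1M\sum_jh(y_j)$.

Fix a degree $\kappa\ge1$ and a bound $U\ge1$. Let $\mathbb B=\{0,\dots,\kappa\}^n$, $m=|\mathbb B|$, and
$$w_i(t)=\binom\kappa it^i(1-t)^{\kappa-i},\qquad W_b(x)=\prod_{j=1}^nw_{b_j}(x_j).$$
For $a\in[0,U]^m$, the template of [1] is $h_a(x)=\sum_ba_bW_b(x)$ on $\mathbb X$, and $h_a=1$ outside $\mathbb X$. Given $\tau\in(0,1)$ and points $\bar x^{(1)},\dots,\bar x^{(N_o)}$ fixed before sampling, SBC-III solves
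$$\begin{aligned}\min_{a\in[0,U]^m,\ \lambda\in[0,1]}\quad&\lambda+\frac1{N_o}\sum_{k=1}^{N_o}h_a(\bar x^{(k)})\\ \text{s.t.}\quad&\widehat Kh_a(z^{(i)})\le h_a(x^{(i)})+\lambda-\tau,\qquad i=1,\dots,N.\end{aligned}\tag{1}$$

The *barrier guarantee* and the *safety guarantee* for a pair $(a,\lambda)$ are
$$\mathrm P_x[Kh_a(x)\le h_a(x)+\lambda]\ge1-\alpha,\tag{B}$$
$$\mathrm P_x[p(x)\le h_a(x)+\lambda]\ge1-\alpha.\tag{S}$$
Since $p\le Kh_a$, (B) implies (S).

**Proposition 1 ([1, Theorem 4]).** *Let $\alpha_1,\delta,\delta_2,l\in(0,1)$ and $\alpha=\alpha_1/(l\delta_2)<1$. If $N\ge\frac2{\alpha_1}(\ln\frac1\delta+m+1)$ and $M\ge\frac{U^2}{2\tau^2}\ln\frac1{(1-l)\delta_2}$, then the solution of (1), made unique by a tie-break rule, satisfies (B) and (S) with probability at least $1-\delta$.*

**Problem 1 (The linear program).** How large must $N$ be for the solution of (1) to satisfy (S) with probability at least $1-\delta$, for every system?

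A general *procedure* is a possibly randomized map from samples to pairs $(a,\lambda)\in[0,U]^m\times[0,\infty)$. The pair $(0,1)$ is always valid, so we also require the output to be nearly as good as the best certificate for a known model. Define
$$J^*=\min\{\lambda+\mathrm E_xh_a:\ a\in[0,U]^m,\ \lambda\ge0,\ Kh_a\le h_a+\lambda\text{ on all of }\mathbb X\}\le1.$$
We call $(a,\lambda)$ *$\varepsilon$-tight* if
$$\mathrm E_x\max\{h_a+\lambda,\,p\}\le J^*+\varepsilon.\tag{2}$$
For a bound that is valid everywhere, the left side is $\lambda+\mathrm E_xh_a$, the ideal objective named in [1]. The maximum ensures that a procedure gains nothing by understating the risk on the exceptional states.

**Problem 2 (The barrier guarantee).** Find the least $N$, denoted $N_{\rm B}$, for which some $M$ and some procedure return an $\varepsilon$-tight pair satisfying (B) with probability at least $1-\delta$, for every system.

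**Problem 3 (The safety guarantee).** Find the corresponding number $N_{\rm S}$ when (B) is replaced by (S).

### 2.2 Uniform Deviation Bounds

Let $\mathbb A\subseteq[0,U]^m$ be a polytope containing $0$, and let $g_a(z)$ be bounded and linear in $a$. With independent uniform signs $\sigma_i$, define
$$\ell_{a,\lambda}=(\hat p+g_a-\lambda)_+,\qquad\Delta=\sup_{a\in\mathbb A,\,|\lambda|\le1}\big(\mathrm E\ell_{a,\lambda}-\widehat{\mathrm E}\ell_{a,\lambda}\big),\qquad\mathfrak R=\mathrm E\sup_{a\in\mathbb A}\frac1N\sum_i\sigma_ig_a(z^{(i)}).$$
Since $\ell_{0,1}=0$, we have $\Delta\ge0$. Symmetrization, contraction and McDiarmid's inequality give the following standard bound. The term $2/\sqrt N$ accounts for $\lambda$.

**Proposition 2 ([20, Lemmas 26.2, 26.4 and 26.9]).** *We have $\mathrm E\Delta\le2\mathfrak R+2/\sqrt N$. If all losses take values in $[0,c]$, then $\Delta\le\mathrm E\Delta+c\sqrt{\ln(1/\delta)/(2N)}$ with probability at least $1-\delta$.*

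For the barrier guarantee we use
$$g_a(z)=a\cdot\overline W(z)-a\cdot W(x),\qquad\overline W(z)=\frac1M\sum_{j:\,y_j\in\mathbb X}W(y_j),\tag{3}$$
so that $\hat p+g_a=\widehat Kh_a-h_a(x)$.

### 2.3 The Binomial Channel

For each $x\in[0,1]^n$, the vector $W(x)=(W_b(x))_b$ is the law of a random index $B$ with independent coordinates $B_j\sim\mathrm{Bin}(\kappa,x_j)$. Write $W_A(x)=\sum_{b\in A}W_b(x)$. If $x$ is uniform, then so is $B$, and $\mathrm E_xW_A=|A|/m$. Put
$$D(t)=\sum_iw_i(t)\ln\big((\kappa+1)w_i(t)\big),\qquad V_\kappa=\max_{t\in[0,1]}\sum_iw_i(t)\ln^2\big((\kappa+1)w_i(t)\big)<\infty.$$
If the coordinates of $x$ are i.i.d. with law $\mu$, then $\ln(mW_B(x))$ is a sum of $n$ i.i.d. terms with mean $\int D\,d\mu$ and variance at most $V_\kappa$. By Chebyshev's inequality,
$$\mathrm P\Big[\big|\ln(mW_B(x))-n\textstyle\int D\,d\mu\big|>\sqrt{nV_\kappa/\eta}\Big]\le\eta\qquad(\eta>0).\tag{4}$$

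Let $r=\lfloor\kappa/2\rfloor+1$, and let $Q$ be the Gauss–Lobatto rule on $[0,1]$ with $r+1$ nodes. It is a probability measure, symmetric about $1/2$, whose nodes include $0$ and $1$. It integrates polynomials of degree at most $2r-1$ exactly, and $2r-1\ge\kappa$. Our two exponents are
$$I_\kappa=\int_0^1D(t)\,dt=\ln(\kappa+1)-\frac\kappa2+\frac1{\kappa+1}\sum_{i=0}^\kappa\ln\binom\kappa i,\qquad L_\kappa=\int D\,dQ.$$
These are the mutual informations between $x_j$ and $B_j$ when $x_j$ is uniform and when $x_j\sim Q$, respectively.

## 3 PAC Safety Certification with the Linear Program

This section solves Problem 1. Subsections 3.1 and 3.2 locate the threshold on the cube, and Subsection 3.3 treats balls.

### 3.1 An Upper Bound Based on Soft Covering

When there are too many sampled states for the channel to distinguish, no feasible polynomial can overfit them by more than the margin on a large set. The proof is in Appendix A.2.

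**Theorem 1 (Safety above the threshold).** *Let $\alpha,\delta,\tau\in(0,1)$, $M\ge1$, and*
$$N\ge\frac{64}{\alpha^2\tau^2}\left(U^2\exp\Big(nI_\kappa+\sqrt{8UV_\kappa n/(\alpha\tau)}\Big)+\ln\frac1\delta\right).$$
*For every system, with probability at least $1-\delta$, every feasible pair of (1) satisfies (S).*

### 3.2 A Matching Counterexample Based on Channel Coding

With fewer states, a polynomial can be large at the sampled unsafe states and small almost everywhere else. The next theorem shows that the objective of (1) forces this behavior, whatever tie-break rule is used. The proof is in Appendix A.3.

**Theorem 2 (Failure below the threshold).** *Let $\tau,\eta\in(0,1)$ and $U>1+\tau$. There is $C=C(\kappa,U,\tau,\eta)$ such that the following holds for all $n$ and $N_o$, with probability at least $1-\eta$ over independent uniform points $\bar x^{(k)}$. There is a deterministic system with*
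$$\mathrm P_x[p(x)=1]\ge1-\eta$$
*such that, for every $M$ and every sample with $N\le\exp(nI_\kappa-C\sqrt n)$, every optimal pair of (1) satisfies*
$$\mathrm P_x[h_a(x)+\lambda\le\tau+\eta]\ge1-\eta.$$
*Such a system also exists for the exact objective $\lambda+\mathrm E_xh_a$.*

Thus, on at least a fraction $1-2\eta$ of the states, the reported safety probability is at least $1-\tau-\eta$ and the true one is zero. No analysis of (1) can improve the exponent in Theorem 1.

### 3.3 A Dimension-Free Bound for Balls

On the inscribed ball, the channel transmits a bounded amount of information in every dimension. The proof of the next result is in Appendix A.4.

**Theorem 3 (Balls).** *Let $\mathbb X$ be a measurable subset of $\{x:\sum_j(2x_j-1)^2\le1\}$, and let $\mathrm P_x$ be any distribution on $\mathbb X$. Let $\alpha,\delta,\tau\in(0,1)$, $M\ge1$, and*
$$N\ge\frac{144U^2}{\alpha^2\tau^2}\Big(e^\kappa+\ln\frac1\delta\Big).$$
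*For every system, with probability at least $1-\delta$, every feasible pair of (1) satisfies (B) and (S).*

*Remark 1.* The experiments of [1] use both balls and boxes. At fixed degree, the independence of the dimension asserted there is true for balls, although Proposition 1 does not show it. By Theorem 2, it is false for boxes.

## 4 PAC Safety Certification with Arbitrary Procedures

This section solves Problems 2 and 3 on the cube. Both upper bounds use the following relaxed linear program, with $\beta=\alpha\varepsilon/6$ and different choices of $\mathbb A$ and $g_a$:
$$\min_{a\in\mathbb A,\ \lambda\in[0,1]}\ \lambda+\frac1m\sum_ba_b\qquad\text{s.t.}\quad\widehat{\mathrm E}\ell_{a,\lambda}\le\beta.\tag{5}$$
The pair $(0,1)$ is always feasible. From a solution $(\hat a,\hat\lambda)$, the procedure returns $(\hat a,\hat\lambda+\varepsilon/2)$.

### 4.1 The Sample Complexity of Problem 2

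The barrier inequality evaluates $h_a$ at successor states, whose distribution the system chooses. A hard system sends its states to a hidden code, on which every tight certificate must be small. If the codewords mainly use indices that are atypical for a uniform state, a procedure can set those coefficients to zero in advance at little cost. The hardest code therefore looks uniform to all polynomials in the template, which means that its coordinates follow a quadrature rule. The Lobatto rule carries the most information among these rules. The proof is in Appendix A.5.

**Theorem 4 (The barrier guarantee).** *Fix $\kappa\ge1$, $U\ge1$, $\alpha,\varepsilon\in(0,\frac1{100U}]$ and $\delta\in(0,\frac12]$. As $n\to\infty$,*
$$\ln N_{\rm B}=nL_\kappa+O(\sqrt n).$$
*For $\kappa=1$, $N_{\rm B}=\Theta(2^n)$. For $\kappa\ge2$, $I_\kappa<L_\kappa<\ln(\kappa+1)$. The upper bounds are attained with $M$ independent of $n$.*

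### 4.2 The Sample Complexity of Problem 3

The safety guarantee evaluates $h_a$ only at uniform states. In mean square, $h_a$ is close to a sum of functions of a few coordinates each, and it suffices to fit that sum. The proof is in Appendix A.6.

**Theorem 5 (The safety guarantee).** *Fix $\kappa\ge1$, $U\ge1$ and $\alpha,\delta\in(0,\frac1{100}]$. There is $C=C(\kappa,U,\alpha,\delta)$ such that, for every $\varepsilon\in(0,1)$ and all sufficiently large $n$,*
$$n^{k_\varepsilon-C}\le N_{\rm S}\le n^{k_\varepsilon+C},\qquad k_\varepsilon=\frac{2\ln(1/\varepsilon)}{\ln(1+2/\kappa)}.$$
*The upper bound is attained with $M$ independent of $n$. The lower bound also holds for procedures that return an arbitrary measurable function in place of $h_a+\lambda$.*

*Remark 2.* Theorems 4 and 5 use the same data, template and benchmark. Their difference shows that deriving one-step safety from the barrier inequality costs exponentially more states than one-step safety requires. The saving is in samples only, since (5) still has $m+1$ variables.

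## 5 Examples

Table 1 lists the bases of the exponential rates. The degrees $1$, $2$ and $10$ are those of the main experiments in [1].

**Table 1.** Growth of the number of sampled states per added dimension.

| $\kappa$ | Proposition 1: $\kappa+1$ | (B), best procedure: $e^{L_\kappa}$ | (S), program (1): $e^{I_\kappa}$ |
|---|---|---|---|
| 1 | 2 | 2 | $2/\sqrt e\approx1.213$ |
| 2 | 3 | $3/2$ | $\approx1.39$ |
| 3 | 4 | $\sqrt3$ | $\approx1.546$ |
| 10 | 11 | $\approx2.365$ | $\approx2.349$ |

*Example 1.* Take $\kappa=1$, $U=1.1$ and $\tau=0.01$, as in the first five experiments of [1], with the cube as the safe set and $n$ large. Proposition 1 asks for more than $2^n$ states. By Theorem 1, $1.22^n$ states suffice for (S). With $1.21^n$ states, Theorem 2 gives a system with the following property on at least 98% of the cube: the program reports safety probability at least $0.98$, and the system leaves with certainty.

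*Example 2.* For $\kappa=2$, $Q$ is Simpson's rule, with weights $\frac16,\frac23,\frac16$ at $0,\frac12,1$. Hence $L_2=\ln3-\frac23\cdot\frac32\ln2=\ln\frac32$. The barrier guarantee therefore needs exponentially fewer states with degree two than with degree one, although the template is larger.

These comparisons are asymptotic. Our constants are not optimized, and we claim no saving in the dimensions $n\le7$ tested in [1].

## 6 Conclusion

For fixed degree and small fixed tolerances on the cube, the bound $(\kappa+1)^n$ splits into three rates. The safety guarantee of the linear program has exponent $I_\kappa$, under the conditions of Theorem 2. The best tight barrier guarantee within the template has exponent $L_\kappa$. The best tight safety guarantee has polynomial cost.

We have not determined the threshold at which the unmodified program (1) satisfies (B), or the optimal joint dependence on all tolerances. The effect of a known Lipschitz bound on the exponents is also open.

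## Appendix A. Proofs of the Theorems

In the counterexamples, a state that *exits* is sent to the fixed point $(2,\dots,2)\notin\mathbb X$.

### A.1 Two Lemmas

**Lemma 1 (Soft covering).** *Let $q$ be a positive probability vector on $\mathbb B$. Let $v(z)=v'(z)+v''(z)$ be a sum of nonnegative vectors with $\mathrm E\sum_b(v'_b)^2/q_b\le\Gamma$ and $\mathrm E\sum_bv''_b\le\eta$. Then*
$$\mathrm E\sup_{a\in[0,U]^m}\Big|\frac1N\sum_i\sigma_i\,a\cdot v(z^{(i)})\Big|\le U\big(\sqrt{\Gamma/N}+\eta\big).$$

*Proof.* The left side is at most $U\sum_b\mathrm E|\frac1N\sum_i\sigma_iv_b(z^{(i)})|$. The part $v''$ contributes at most $U\eta$. The part $v'$ contributes at most $U\sum_b\sqrt{\mathrm E(v_b')^2/N}$, which is at most $U\sqrt{\Gamma/N}$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2 (The relaxed program).** *Let $r_a=Kh_a$ or $r_a=p$. Suppose that:*

- *(i) $\mathrm E_x(r_a-h_a-\lambda)_+\le\mathrm E\ell_{a,\lambda}+\beta$ on $\mathbb A\times[0,1]$;*
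- *(ii) some pair in $\mathbb A\times[0,1]$ has $\lambda+\mathrm E_xh_a\le J^*$ and $\mathrm E\ell_{a,\lambda}\le\beta\delta/2$;*
- *(iii) $\mathrm E\Delta\le\beta\delta/2$.*

*Then, with probability at least $1-\delta$, the pair returned from (5) is $\varepsilon$-tight and satisfies (B) or (S), respectively.*

*Proof.* By two applications of Markov's inequality, with probability at least $1-\delta$ the pair in (ii) is feasible and $\Delta\le\beta$. On this event, $\hat\lambda+\mathrm E_xh_{\hat a}\le J^*$ and
$$\mathrm E_x(r_{\hat a}-h_{\hat a}-\hat\lambda)_+\le3\beta=\alpha\varepsilon/2.$$
Hence $\mathrm P_x[r_{\hat a}>h_{\hat a}+\hat\lambda+\varepsilon/2]\le\alpha$. Since $p\le r_{\hat a}$, the left side of (2) for the returned pair is at most $J^*+\varepsilon/2+\alpha\varepsilon/2$. ∎

### A.2 The Proof of Theorem 1

**Step 1: Uniform deviation.** Take $\mathbb A=[0,U]^m$ and $g_a(z)=-h_a(x)$, so the losses lie in $[0,2]$. Put $\eta=\alpha\tau/(8U)$ and $\Gamma=\exp(nI_\kappa+\sqrt{nV_\kappa/\eta})\ge1$.

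Let $v'$ keep the entries of $W(x)$ that are at most $\Gamma/m$, and let $v''$ keep the others. Then $m\sum_b(v'_b)^2\le\Gamma$, and $\mathrm E\sum_bv''_b\le\eta$ by (4). Lemma 1 with $q_b=1/m$ and Proposition 2 give, with probability at least $1-\delta$,
$$\Delta\le4U\sqrt{\Gamma/N}+2U\eta+\sqrt{2\ln(1/\delta)/N}\le\alpha\tau\left(\tfrac12+\tfrac14+\tfrac14\right).$$

**Step 2: Conclusion.** Since $\hat p\le\widehat Kh_a$, every feasible pair of (1) has $\widehat{\mathrm E}\ell_{a,\lambda-\tau}=0$. By Jensen's inequality conditional on $x$,
$$\tau\,\mathrm P_x[p>h_a+\lambda]\le\mathrm E_x(p-h_a-\lambda+\tau)_+\le\mathrm E\ell_{a,\lambda-\tau}\le\alpha\tau.\qquad∎$$

### A.3 The Proof of Theorem 2

Put $\zeta=\min\{\eta/(3U),\,1-(1+\tau)/U\}\in(0,\frac13)$. The objective is $\lambda+\sum_b\omega_ba_b$, where $\omega_b=\frac1{N_o}\sum_kW_b(\bar x^{(k)})$. These weights sum to one and are almost surely positive.

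**Step 1: Most weights are comparable.** Let $b$ be uniform on $\mathbb B$ and independent of the points $\bar x^{(k)}$. Then $\ln\omega_b$ is a function of the $n$ independent blocks $(b_j,\bar x^{(1)}_j,\dots,\bar x^{(N_o)}_j)$. Put $Z_j=\frac1{N_o}\sum_k\prod_{l\ne j}w_{b_l}(\bar x^{(k)}_l)$. Then
$$\omega_b/Z_j=\sum_k\pi_kw_{b_j}(\bar x_j^{(k)}),$$
where the probability vector $\pi$, like $Z_j$, does not depend on block $j$. Since $\ln^2$ is convex on $(0,1]$,
$$\mathrm E(\ln\omega_b-\ln Z_j)^2\le s_\kappa:=\frac1{\kappa+1}\sum_i\int_0^1\ln^2w_i(t)\,dt<\infty.$$

The Efron–Stein inequality [21, Theorem 3.1] states that $\operatorname{Var}Y\le\sum_j\mathrm E(Y-Y_j)^2$ for square-integrable functions of independent blocks, whenever $Y_j$ does not depend on block $j$. The same convexity shows that $\ln\omega_b$ and $\ln Z_j$ are square-integrable. Therefore $\operatorname{Var}(\ln\omega_b)\le ns_\kappa$, for every $N_o$. Define
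$$\omega=\exp(\mathrm E\ln\omega_b),\qquad\Lambda=\exp\sqrt{ns_\kappa/\zeta^3},\qquad T=\{b:\ \omega/\Lambda\le\omega_b\le\omega\Lambda\}.$$
Chebyshev's inequality gives $\mathrm E|T^c|\le\zeta^3m$. Thus $|T^c|\le\zeta^2m$ with probability at least $1-\zeta$ over the points. Fix such points. For the exact objective, take $\omega=1/m$ and $T=\mathbb B$.

**Step 2: The system.** Put $\Gamma=\exp(nI_\kappa-\sqrt{nV_\kappa}/\zeta)$ and
$$A(x)=\{b\in T:\ W_b(x)\ge\Gamma/m\},\qquad\mathbb G=\{x:\ W_{A(x)}(x)\ge1-\zeta\}.$$
Then $|A(x)|\le m/\Gamma$. By (4) and the uniformity of $B$, we have $\mathrm E_x[1-W_{A(x)}(x)]\le2\zeta^2$. Hence $\mathrm P_x[\mathbb G]\ge1-2\zeta\ge1-\eta$. Let the states in $\mathbb G$ exit, and let all other states stay where they are.

**Step 3: A cheap feasible pair.** A sampled state in $\mathbb G$ imposes $h_a(x^{(i)})+\lambda\ge1+\tau$. Any other sampled state imposes $\lambda\ge\tau$. Let $\lambda_0=\tau$ if a constraint of the second kind occurs, and $\lambda_0=0$ otherwise. Every feasible pair has $\lambda\ge\lambda_0$.

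Let $A=\bigcup_iA(x^{(i)})$. The pair $(U1_A,\lambda_0)$ is feasible, because $U(1-\zeta)\ge1+\tau$. If $N\le\zeta^2\Gamma/\Lambda^2$, every optimal pair therefore satisfies
$$(\lambda-\lambda_0)+\sum_b\omega_ba_b\le U\omega\Lambda\frac{Nm}\Gamma\le U\zeta^2\frac{m\omega}\Lambda.\tag{6}$$

**Step 4: Conclusion.** Since $\omega_b\ge\omega/\Lambda$ on $T$, (6) gives $\sum_{b\in T}a_b\le U\zeta^2m$. Adding the indices outside $T$ gives $\mathrm E_xh_a\le2U\zeta^2$. Also $1\ge|T|\omega/\Lambda\ge m\omega/(2\Lambda)$, so (6) gives $\lambda\le\tau+2U\zeta^2$.

By Markov's inequality, outside a set of measure at most $2U\zeta\le\eta$,
$$h_a+\lambda\le\tau+\zeta+2U\zeta^2\le\tau+\eta.$$
Finally, $\zeta^2\Gamma/\Lambda^2\ge\exp(nI_\kappa-C\sqrt n)$ for a constant $C$ depending only on $\kappa$ and $\zeta$. ∎

### A.4 The Proof of Theorem 3

Let $q=W(\frac12,\dots,\frac12)$. By the binomial theorem, for every $y\in\mathbb X$,
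$$\sum_b\frac{W_b(y)^2}{q_b}=\prod_j\big(2y_j^2+2(1-y_j)^2\big)^\kappa=\prod_j\big(1+(2y_j-1)^2\big)^\kappa\le e^\kappa.$$
By convexity, $\overline W(z)$ satisfies the same bound.

Take $\mathbb A=[0,U]^m$ and $g_a$ from (3), so the losses lie in $[0,2U]$. Applying Lemma 1 to both terms of (3), with $v''=0$, gives $\mathfrak R\le2U\sqrt{e^\kappa/N}$. By Proposition 2, with probability at least $1-\delta$,
$$\Delta\le6U\sqrt{e^\kappa/N}+U\sqrt{2\ln(1/\delta)/N}\le\alpha\tau.$$
Step 2 of Appendix A.2, with $Kh_a$ in place of $p$, now gives (B), and hence (S). ∎

### A.5 The Proof of Theorem 4

**Step 1: A polynomial majorant of $D$.** Let $\gamma(t)=t\ln t+(1-t)\ln(1-t)$. Then
$$D(t)=\kappa\gamma(t)+\ln(\kappa+1)+\sum_iw_i(t)\ln\binom\kappa i.$$
Let $P$ be the polynomial of degree at most $2r-1$ that agrees with $\gamma$ at all nodes of $Q$, and whose derivative agrees with $\gamma'$ at the interior nodes $t_1,\dots,t_{r-1}$. By uniqueness and symmetry, $P(1-t)=P(t)$. Hence $\deg P\le2r-2\le\kappa$.

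For $t\in(0,1)$, the Hermite remainder formula gives $\xi\in(0,1)$ with
$$\gamma(t)-P(t)=\frac{\gamma^{(2r)}(\xi)}{(2r)!}\,t(t-1)\prod_{i=1}^{r-1}(t-t_i)^2.$$
Its proof by Rolle's theorem needs only continuity at the endpoints. Since $\gamma^{(2r)}(\xi)=(2r-2)!\,(\xi^{1-2r}+(1-\xi)^{1-2r})>0$, we have $\gamma\le P$, strictly away from the nodes.

Thus $\Phi=D+\kappa(P-\gamma)$ is a polynomial of degree at most $\kappa$ with
$$\Phi\ge D,\qquad\int_0^1\Phi\,dt=\int\Phi\,dQ=L_\kappa.\tag{7}$$
In particular, $L_\kappa>I_\kappa\ge0$. We have $D\le\ln(\kappa+1)$, strictly on $(0,1)$. For $\kappa\ge2$ the rule has an interior node, so $L_\kappa<\ln(\kappa+1)$.

**Step 2: The upper bound.** Write $\Phi=\sum_i\phi_iw_i$. For a constant $\eta>0$ and a sufficiently large $c=c(\kappa,\eta)$, put
$$T=\Big\{b:\ \sum_j\phi_{b_j}\le nL_\kappa+c\sqrt n\Big\},\qquad\Gamma=\exp(nL_\kappa+2c\sqrt n).$$
For uniform $b$, the sum $\sum_j\phi_{b_j}$ has mean $nL_\kappa$ and variance $O(n)$. Hence $|T^c|\le\eta m$.

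Now fix any $y\in\mathbb X$ and let $B\sim W(y)$. The variable $\ln(mW_B(y))-\sum_j\phi_{B_j}$ has mean $\sum_j(D-\Phi)(y_j)\le0$ by (7). Its variance is $O(n)$, uniformly in $y$. It therefore exceeds $c\sqrt n$ with probability at most $\eta$, which gives
$$\sum_{b\in T:\ W_b(y)>\Gamma/m}W_b(y)\le\eta\qquad\text{for every }y\in\mathbb X.$$
So the restriction of $W(y)$ to $T$ splits as $v'+v''$ with $m\sum_b(v'_b)^2\le\Gamma$ and $\sum_bv''_b\le\eta$. By convexity, so does the restriction of $\overline W(z)$.

Use (5) with $g_a$ from (3) and $\mathbb A=\{a\in[0,U]^m:a_b=0\text{ for }b\notin T\}$. We check the hypotheses of Lemma 2 with $r_a=Kh_a$.

- Condition (i) follows from Jensen's inequality.
- For (ii), let $(a^*,\lambda^*)$ attain $J^*$, and put $a=a^*1_T$. Then $\lambda^*+\mathrm E_xh_a\le J^*$, and $Kh_a\le Kh_{a^*}\le h_a+\lambda^*+UW_{T^c}$ on $\mathbb X$. Hence $\mathrm E\ell_{a,\lambda^*}\le U/\sqrt M+U\eta$.
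- For (iii), Lemma 1 and Proposition 2 give $\mathrm E\Delta\le6U\sqrt{\Gamma/N}+4U\eta$.

Both bounds are at most $\beta\delta/2$ if $\eta=\beta\delta/(20U)$, $M\ge\eta^{-2}$ and $N\ge\Gamma\eta^{-2}$. Thus $N_{\rm B}=O(\Gamma)$. For $\kappa=1$, the same argument works with $T=\mathbb B$ and $\Gamma=2^n$.

**Step 3: A system with a hidden code.** For the lower bound, reset the constants to
$$\eta=\frac1{1000U},\qquad\Gamma=\exp\big(nL_\kappa-\sqrt{nV_\kappa/\eta^3}\big),\qquad R=\lfloor\eta^2\Gamma\rfloor.$$
For $\kappa=1$, use $\Gamma=2^n$ instead. Let $n$ be large. Draw codewords $c_1,\dots,c_R$ independently from $Q^{\otimes n}$, and put
$$A_k=\{b:\ W_b(c_k)\ge\Gamma/m\},\qquad A=\bigcup_kA_k.$$
Then $|A|\le Rm/\Gamma\le\eta^2m$, so $\mathrm P_x[W_A(x)>\eta]\le\eta$.

Call $c_k$ *good* if $W_{A_k}(c_k)\ge1-\eta$. By (4), $\mathrm E[1-W_{A_k}(c_k)]\le\eta^3$. For $\kappa=1$ this expectation is zero, since the codewords are vertices. By Markov's inequality, used twice, all but at most $\eta R$ codewords are good with probability at least $1-\eta$.

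Divide the cube into $R$ equal slabs along the second coordinate, and let $k(x)$ be the slab containing $x$. Call $x$ *active* if $c_{k(x)}$ is good and $W_A(x)\le\eta$. Let $d$ be uniform on $[0,1]$. An active state exits if $d<x_1$ and otherwise moves to $c_{k(x)}$. An inactive state stays where it is.

Consider $a^\circ_b=(b_1/\kappa)1_{A^c}(b)$. Since $\sum_b(b_1/\kappa)W_b(x)=x_1$, we have $x_1-W_A(x)\le h_{a^\circ}(x)\le x_1$. Also $h_{a^\circ}\le\eta$ at good codewords. At active states, therefore, $Kh_{a^\circ}\le x_1+\eta\le h_{a^\circ}+2\eta$. At inactive states, $Kh_{a^\circ}=h_{a^\circ}$. Thus
$$J^*\le\tfrac12+2\eta.\tag{8}$$

**Step 4: Most codewords remain unknown.** Suppose a procedure solves Problem 2 with $N\le\eta^2R$ and some $M$. For its output $(a,\lambda)$, write
$$\bar h=\mathrm E_xh_a,\qquad s=\frac1R\sum_kh_a(c_k).$$
Condition on the sampled states, the disturbances, the procedure's random choices, and the codewords of the sampled slabs. The data are then determined by which sampled states are active. So the output belongs to a fixed list of at most $2^N$ pairs.

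At least $R-N$ codewords remain, and they are still independent with law $Q^{\otimes n}$. For each pair in the list, their values $h_a(c_k)\in[0,U]$ have mean $\mathrm E_xh_a$, because $Q$ is exact in degree $\kappa$. By Hoeffding's inequality, the sum of these values falls more than $U\eta R$ below its mean with probability at most $e^{-2\eta^2R}$. A union bound over the list shows that, with probability at least $1-e^{-\eta^2R}$,
$$s\ge(1-\eta^2)\bar h-U\eta\ge\bar h-2U\eta.\tag{9}$$

**Step 5: Conclusion.** For large $n$, $\delta+\eta+e^{-\eta^2R}<1$. So there is an outcome in which the procedure succeeds, (9) holds, and the inactive states have measure at most $2\eta$. Outside a set of measure at most $\alpha+2\eta$, (B) then gives
$$x_1+(1-x_1)h_a(c_{k(x)})\le h_a(x)+\lambda.\tag{10}$$
The left side is at most $U$, and its integral over the cube is $\frac12+\frac s2$. By (2) and (8),
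$$\tfrac12+\tfrac s2-U(\alpha+2\eta)\le\bar h+\lambda\le\tfrac12+2\eta+\varepsilon\le0.512.$$
Together with (9), this gives $\bar h\le2\varepsilon+2U\alpha+10U\eta\le0.05$.

On the other hand, $h_a(x)\ge(x_1-\lambda)_+$ wherever (10) holds, and $\lambda\le0.512$. Hence
$$\bar h\ge\tfrac12(0.488)^2-(\alpha+2\eta)>0.1,$$
a contradiction. Therefore $N_{\rm B}>\eta^2R$. This is $\exp(nL_\kappa-O(\sqrt n))$ in general and $\Omega(2^n)$ for $\kappa=1$. ∎

### A.6 The Proof of Theorem 5

Put $\rho=\sqrt{\kappa/(\kappa+2)}$, so that $\rho^{k_\varepsilon}=\varepsilon$. All $L^2$ norms refer to uniform probability measures.

**Step 1: Contraction.** In one dimension, let $H_1a=\sum_ia_iw_i$. This map fixes constants and preserves means. Its adjoint sends $t^l$ to the function
$$i\longmapsto\frac{(i+1)\cdots(i+l)}{(\kappa+2)\cdots(\kappa+l+1)}.$$
For $l\le\kappa$, $H_1$ sends $i^l$ to a polynomial of degree $l$ with leading coefficient $\kappa(\kappa-1)\cdots(\kappa-l+1)$. So $H_1H_1^*$ is triangular on the polynomials of degree at most $\kappa$, with eigenvalues $\prod_{j=0}^{l-1}\frac{\kappa-j}{\kappa+2+j}$. The two largest are $1$ and $\rho^2$. Thus $H_1$ has norm $\rho$ on functions of mean zero. Moreover, $H_1\chi=\rho\psi$ for the mean-zero, unit-norm functions
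$$\chi(i)=\frac{\sqrt{12}\,(i-\kappa/2)}{\sqrt{\kappa(\kappa+2)}},\qquad\psi(t)=\sqrt{12}\,(t-\tfrac12).$$

Let $H=H_1^{\otimes n}$, so $Ha=h_a$ on the cube. Every function on $\mathbb B$ has an orthogonal decomposition $a=\sum_{S\subseteq\{1,\dots,n\}}a_S$, where $a_S$ depends only on the coordinates in $S$ and has mean zero in each of them. The functions $Ha_S$ have the same properties, so they are orthogonal, and
$$\|Ha_S\|_2\le\rho^{|S|}\|a_S\|_2.\tag{11}$$

**Step 2: The upper bound.** Let $k$ be the least integer with $U\rho^k\le\beta\delta/4$. Then $k\le k_\varepsilon+O(1)$, uniformly in $\varepsilon$. Use (5) with $\mathbb A=[0,U]^m$ and
$$g_a(z)=-\sum_{|S|\le k}Ha_S(x).$$
By (11), $\|h_a+g_a\|_2\le U\rho^k$ and $\|g_a\|_2\le U$. All $g_a$ lie in a fixed space of dimension $\sum_{l\le k}\binom nl\kappa^l\le(1+\kappa n)^k$. The Cauchy–Schwarz inequality in an orthonormal basis of this space gives $\mathfrak R\le U\sqrt{(1+\kappa n)^k/N}$.

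Apply Lemma 2 with $r_a=p$. Condition (i) follows from Jensen's inequality and $U\rho^k\le\beta$. A pair attaining $J^*$ has expected loss at most $U\rho^k+1/\sqrt M$, so (ii) holds for $M\ge(4/(\beta\delta))^2$. Condition (iii) holds for $N\ge(8U/(\beta\delta))^2(1+\kappa n)^k$. Hence $N_{\rm S}\le n^{k+1}$ for large $n$.

**Step 3: A random family of certificates.** Put $R=4\cdot10^4$. Now let $k$ be the largest integer such that
$$s:=\frac{\rho^k}{2R}\ge2\cdot10^4\,\varepsilon.$$
Then $k\ge k_\varepsilon-O(1)$, uniformly in $\varepsilon$. We show that $N_{\rm S}\ge n^{k-1}$ for large $n$. We may assume $k\ge1$.

Choose $k$ disjoint blocks of $\nu=\lfloor n/k\rfloor$ coordinates. Let $S$ range over the $\nu^k$ sets consisting of one coordinate from each block. With independent uniform signs $\theta_S$, put
$$F(b)=\nu^{-k/2}\sum_S\theta_S\prod_{j\in S}\chi(b_j),\qquad G(x)=\nu^{-k/2}\sum_S\theta_S\prod_{j\in S}\psi(x_j).$$
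Then $HF=\rho^kG$ and $\|G\|_2=1$. The fourth moment of a weighted sum of random signs is at most three times its squared variance. Averaging also over $b$ gives
$$\mathrm EF^4\le3\big(1+\operatorname{Var}(\chi^2)/\nu\big)^k\le4$$
for large $n$. Likewise $\mathrm EG^4\le4$. By Hölder's inequality, $\mathrm E|G|\ge(\mathrm EG^2)^{3/2}/(\mathrm EG^4)^{1/2}\ge\frac12$.

Let $\widetilde F$ be $F$ clipped to $[-R,R]$, so $|F-\widetilde F|\le F^2/R$. The function $F-\widetilde F$ changes sign when $b_j$ is replaced by $\kappa-b_j$ throughout any one block. Its average over that block is therefore zero, so each of its nonzero components meets all $k$ blocks. By (11),
$$\mathrm E|H\widetilde F-\rho^kG|\le\rho^k\big(\mathrm E(F-\widetilde F)^2\big)^{1/2}\le2\rho^k/R.$$

Define $a^\theta_b=\frac12+\widetilde F(b)/(2R)$ for $b\ne0$, and $a^\theta_0=0$. These coefficients lie in $[0,1]$. Write $h^\theta=h_{a^\theta}$. Then $h^\theta(0)=0$ and, for large $n$,
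$$\mathrm E\big|h^\theta-\tfrac12-sG\big|\le\frac{2s}R+\frac1m\le10^{-4}s.\tag{12}$$

**Step 4: A successful output correlates with $G$.** Put $p(x)=\varepsilon\lfloor h^\theta(x)/\varepsilon\rfloor$. With $d$ uniform on $[0,1]$, let $x$ exit if $d<p(x)$ and otherwise move to the origin. Then $Kh^\theta=p\le h^\theta$, so $J^*\le\mathrm E_xp+\varepsilon$.

Let $u$ be the bound returned by a procedure that solves Problem 3; it may be any measurable function. When the procedure succeeds, (S) gives $\mathrm P_x[u<p]\le\alpha$, and (2) gives $\mathrm E_x(u-p)_+\le2\varepsilon$.

Take probabilities jointly over $\theta$, the sample, the procedure's random choices and a fresh state. Except with probability $\delta+\alpha+0.01\le0.03$, both $u$ and $h^\theta$ lie in $[p,p+200\varepsilon]$, and so $|u-h^\theta|\le0.01s$. By (12) and Markov's inequality,
$$\big|(u-\tfrac12)/s-G\big|\le0.02$$
outside an event $\mathcal E$ of probability at most $0.04$.

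Let $\xi(x)=1$ if $u(x)\ge\frac12$, and $\xi(x)=-1$ otherwise. Outside $\mathcal E$, we have $\xi G\ge|G|-0.04$. By the Cauchy–Schwarz inequality,
$$\mathrm E[\xi G]\ge\mathrm E|G|-0.04-2\,\mathrm E\big[|G|1_{\mathcal E}\big]\ge0.5-0.04-2\sqrt{0.04}=0.06.\tag{13}$$

**Step 5: Conclusion.** Condition on the sampled states, the disturbances and the procedure's random choices, all of which are independent of $\theta$. For any $M$, the data are then determined by the $N$ values $p(x^{(i)})$. So $\xi$ belongs to a fixed list of at most $(1+1/\varepsilon)^N$ functions.

For each function in the list, $\mathrm E_x[\xi G]=\nu^{-k/2}\sum_S\theta_S\xi_S$, where $\xi_S=\mathrm E_x[\xi\prod_{j\in S}\psi(x_j)]$. Bessel's inequality gives $\sum_S\xi_S^2\le1$. This sum over $S$ is therefore sub-Gaussian in $\theta$, with variance proxy $\nu^{-k}$. The expected maximum of $Z$ such variables is at most $\sqrt{2\nu^{-k}\ln Z}$ [21, Section 2.5]. By (13),
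$$0.06\le\sqrt{2\nu^{-k}N\ln(1+1/\varepsilon)}.$$
Hence $N\ge0.0018\lfloor n/k\rfloor^k/\ln(1+1/\varepsilon)\ge n^{k-1}$ for all sufficiently large $n$. ∎
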